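# Mappings that agree with a product of two resolvents on every k points need not be finite products of resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general system of variational inequalities (GSVI) for two continuous monotone mappings is equivalent to the fixed point problem for a product of two resolvents. In this paper, we ask whether such products can be recognized by inspecting a bounded number of points at a time, as single resolvents can. The answer is negative in every real Hilbert space of dimension at least two. For each $k$ we construct a $C^1$ homeomorphism that agrees on every set of $k$ points with the mapping of some GSVI, but is not a composition of any finite number of Lipschitzian monotone mappings. In particular, it is not a finite product of resolvents. Moreover, among the mappings that agree with a product of two resolvents on every $k$ points, such finite compositions form a meagre set for the topology of uniform convergence on bounded sets.

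**MSC:** 47H05; 47H09; 47J20; 49J40

**Keywords:** General system of variational inequalities; Resolvent; Firmly nonexpansive mapping; Factorization; Interpolation; Finiteness principle

## 1 Introduction

Let $H$ be a real Hilbert space with identity mapping $I$, and let $C\subset H$ be nonempty, closed, and convex. A mapping $F$ from a subset of $H$ into $H$ is monotone if $\langle x-y,Fx-Fy\rangle\ge0$ on its domain. It is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
$$\langle x-y,Fx-Fy\rangle\ge\alpha\|Fx-Fy\|^2,$$
and firmly nonexpansive if this holds with $\alpha=1$. By Minty's theorem [1], the firmly nonexpansive mappings $H\to H$ are exactly the resolvents of maximal monotone operators. We simply call them *resolvents*. Every resolvent is monotone and nonexpansive.

In 2017, modifying a problem of Ceng et al. [2], Jung [3] studied the GSVI of finding $(x^*,y^*)\in C\times C$ with
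$$\begin{cases}\langle\lambda F_1x^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\nu F_2y^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.1}$$
where $F_1,F_2:C\to H$ are continuous and monotone and $\lambda,\nu>0$. Let $F_{i,r}x$ be the unique $z\in C$ such that $\langle rF_iz+z-x,y-z\rangle\ge0$ for all $y\in C$. Each $F_{i,r}$ is a resolvent, and (1.1) amounts to finding a fixed point of
$$R=F_{1,\lambda}F_{2,\nu}.\tag{1.2}$$
We call (1.2) a *GSVI mapping*.

Subsequently, Wang et al. [4] added $N$ generalized mixed equilibrium constraints and the fixed point constraint of a pseudocontraction. Their methods are built on the longer product
$$T_r\,T^{(\Theta_N,\varphi_N)}_{r_N}(I-r_NB_N)\cdots T^{(\Theta_1,\varphi_1)}_{r_1}(I-r_1B_1)\,R.\tag{1.3}$$
Here $T_r$ and $T^{(\Theta_i,\varphi_i)}_{r_i}$ are resolvents with values in $C$, and $B_i:C\to H$ is $\mu_i$-inverse-strongly monotone. The analysis in [4] opens up $R$ and estimates the intermediate point $F_{2,\nu}x$. This suggests asking whether $R$ can be described without the intermediate point.

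We say that $G:H\to H$ *passes the $k$-point test* if, on each set of at most $k$ points, it coincides with a product of two resolvents. The product may depend on the set.

**Question.** Is there a $k$ such that every mapping passing the $k$-point test is a product of two resolvents? If not, is it at least a longer product, such as (1.3) with $r_i\le\mu_i$, possibly after rescaling?

For one resolvent, two points suffice by Minty's theorem. For two resolvents, Ogura and Yamada [5] showed that the product is $\frac23$-averaged. Later, Ryu et al. [6] and Huang et al. [7] determined the scaled relative graph of the class of these products; see also [8]. It is the region bounded by a cardioid, and it corresponds to the two-point test
$$2\|Gx-Gy\|^2\le\|x-y\|\,\|Gx-Gy\|+\langle x-y,Gx-Gy\rangle.$$

On the other hand, two known results make a positive answer plausible. Ballantine and Johnson [9] proved that a matrix is a product of two strictly accretive matrices exactly when it has no eigenvalue in $(-\infty,0]$; see also [10]. Fefferman and Shvartsman [11] proved that the existence of a Lipschitz selection from compact convex sets of bounded dimension is decided, up to a constant factor, on subsets of bounded cardinality. Finding the intermediate mapping of a product is also a convex feasibility problem for an unknown Lipschitzian mapping.

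In this paper, we answer both parts of the question negatively whenever $\dim H\ge2$ (Theorem 3.3). We also show that the failure is generic in the sense of Baire category (Theorem 3.4). The idea is that the fibres of a resolvent are convex, whereas a product of two resolvents can collapse a thin zigzag. We nest zigzags at widely separated scales, so that each level costs one more factor while $k$ points cannot detect the accumulation. The use of zigzags is adapted from the crooked chains of continuum theory [12]. Defeating all Lipschitz bounds by nesting one pattern follows Burago and Kleiner [13] and McMullen [14].

## 2 Preliminaries and lemmas

For $u,v\in H$, put
$$Q(u,v)=\langle u-v,v\rangle.$$
This function is affine in $u$ and concave in $v$. When two points $x,x'$ are under consideration, we write $h=x-x'$ and $[G]=Gx-Gx'$.

Let $S\subset H$ and $\theta\ge0$. A mapping $G$ is *$\theta$-factorable on $S$* if there is an *intermediate mapping* $Y:S\to H$ such that
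$$Q(h,[Y])\ge\theta\|h\|^2,\qquad Q([Y],[G])\ge\theta\|h\|^2,\qquad\forall x,x'\in S.\tag{2.1}$$
The Cauchy–Schwarz inequality then gives
$$\theta\|h\|\le\|[G]\|\le\|[Y]\|\le\|h\|.\tag{2.2}$$
Condition (2.1) is unaffected by adding constants to $Y$ or $G$. It is also preserved when $G$ is replaced by $rG((\cdot-a)/r)$, $r>0$, with the corresponding changes of $Y$ and $S$.

We use the following two classical facts.

**Lemma 2.1** (see [15])

(i) *A firmly nonexpansive mapping $J$ defined on a subset of $H$ extends to a resolvent. (This is Kirszbraun's theorem applied to $2J-I$.)*

(ii) *A Lipschitzian strongly monotone mapping $H\to H$ is a homeomorphism onto $H$.*

**Proposition 2.1** *Let $S\subset H$ be nonempty and let $G:S\to H$.*

(i) *$G$ is $0$-factorable on $S$ if and only if it is the restriction of a product of two resolvents.*

(ii) *If $G$ is $0$-factorable on every finite subset of $S$, then it is $0$-factorable on $S$.*

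(iii) *If $S$ is finite, a pointwise limit of a sequence of mappings that are $0$-factorable on $S$ is $0$-factorable on $S$.*

(iv) *Suppose that $S$ is finite and that some $Y$ satisfies $Q(h,[Y])>0$ and $Q([Y],[G])>0$ whenever $x\ne x'$. Then, for any $\lambda,\nu>0$, there are inverse-strongly monotone mappings $F_1,F_2:H\to H$ such that $G=F_{1,\lambda}F_{2,\nu}$ on $S$, with $C=H$.*

*Proof* (i) For $\theta=0$, (2.1) says that $Y$ is firmly nonexpansive and that $Yx\mapsto Gx$ is well defined and firmly nonexpansive. Apply Lemma 2.1(i).

(ii) Fix $x_0\in S$ and normalize $Yx_0=0$. By (2.2), we may look for $Y$ in the product of the weakly compact balls $\{y:\|y\|\le\|x-x_0\|\}$, $x\in S$. Each inequality in (2.1) defines a closed subset of this compact product, and these subsets have the finite intersection property.

(iii) Normalize the intermediate mappings as in (ii) and take a subsequence converging weakly at each point of $S$. Both inequalities pass to the limit.

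(iv) Both $Y$ and $G$ are injective. Set $F_2(Yx)=(x-Yx)/\nu$ and $F_1(Gx)=(Yx-Gx)/\lambda$. These mappings are strictly monotone on finite sets, so $\alpha F_1$ and $\alpha F_2$ are firmly nonexpansive for some $\alpha>0$. Extend them by Lemma 2.1(i). Then $F_{2,\nu}x=Yx$ and $F_{1,\lambda}Yx=Gx$ for $x\in S$. □

For $k\ge2$, let $\mathcal F_k$ be the set of mappings $H\to H$ passing the $k$-point test, with the topology of uniform convergence on bounded sets. By Proposition 2.1(i) and (iii), it is a closed subset of the space of nonexpansive mappings, so it is completely metrizable. We write $G\in\mathcal F_k^\circ$ if there is a single $\theta>0$ such that $G$ is $\theta$-factorable on every set of at most $k$ points.

**Proposition 2.2** *Let $G\in\mathcal F_2$, and suppose that $\|[G]\|\ge\sigma\|h\|$ on $H$ for some $\sigma>0$. Then $G$ is a finite composition of Lipschitzian strongly monotone mappings. In particular, $G$ is onto.*

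*Proof* We use the method of continuity. Put $G_t=(1-t)I+tG$ for $t\in[0,1]$. For any two points, (2.1) and (2.2) give $\langle[Y],[G_t]\rangle\ge\|[G]\|^2$, and hence $\|[G_t]\|\ge\sigma^2\|h\|$. Also, $G_t-G_s$ is $2|t-s|$-Lipschitzian.

If $G_s$ is onto and $|t-s|\le\sigma^2/4$, it follows that $G_tG_s^{-1}-I$ is $\frac12$-Lipschitzian. Thus $G_tG_s^{-1}$ is Lipschitzian and strongly monotone, and $G_t$ is onto. Finitely many such steps lead from $G_0=I$ to $G_1=G$. □

The next lemma lets us use unrelated factorizations at different scales.

**Lemma 2.2** *Let $k\ge2$ and $0<\theta\le1$, and put $\varepsilon(\theta)=(\theta/48)^{k^2+1}$. Let $G:H\to H$. Suppose that for each $S\subset H$ with $2\le|S|\le k$ there is a mapping $G_S$ that is $\theta$-factorable on $S$ and satisfies*
$$\max_{x\in S}\|Gx-G_Sx\|\le\varepsilon(\theta)\operatorname{diam}S.$$
*Then $G$ is $\theta/2$-factorable on every set of at most $k$ points.*

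*Proof* We use induction on $|S|$, the case of one point being trivial. Put $\kappa=\theta/48$ and $D=\operatorname{diam}S$. There are fewer than $k^2$ distances between points of $S$. Hence, for some $r=\kappa^iD$ with $0\le i\le k^2$, none of them lies in $(\kappa r,r]$.

Since $2\kappa\le1$, the relation $\|x-x'\|\le\kappa r$ is an equivalence relation on $S$. It has at least two classes, and points of different classes are more than $r$ apart.

Let $Y_S$ be an intermediate mapping for $G_S$. By induction, $G$ has on each class an intermediate mapping with constant $\theta/2$. Translate it so that it agrees with $Y_S$ at one point of that class. Together these mappings define $Y:S\to H$, and $\|Y-Y_S\|\le2\kappa r$ on $S$ by (2.2). We also have $\|G-G_S\|\le\kappa r$ on $S$. Thus, for points of different classes,
$$\|[Y]-[Y_S]\|\le4\kappa\|h\|,\qquad\|[G]-[G_S]\|\le4\kappa\|h\|.$$

If $\|u\|,\|v\|\le d$ and both vectors are moved by at most $\eta d$, where $\eta\le1$, then $Q(u,v)$ changes by at most $6\eta d^2$. Each inequality in (2.1) therefore loses at most $24\kappa\|h\|^2=\frac\theta2\|h\|^2$. □

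The following quantitative form of the convexity of fibres rests on the identity behind the transportation formula of [16].

**Lemma 2.3** *Let $A:H\to H$ be monotone and nonexpansive. For every $w$ in the segment joining $u$ and $u'$,*
$$\|Aw-Au\|\le2\sqrt{\|Au-Au'\|\,\|u-u'\|}.$$

*Proof* Write $w=(1-t)u+tu'$. Put $z=(1-t)Au+tAu'$, $d=Aw-z$, and $w'=w-d/2$. Then
$$\begin{aligned}0&\le(1-t)\langle Aw'-Au,w'-u\rangle+t\langle Aw'-Au',w'-u'\rangle\\&=\langle Aw'-z,w'-w\rangle+t(1-t)\langle Au-Au',u-u'\rangle\\&\le-\tfrac14\|d\|^2+\tfrac14\|Au-Au'\|\,\|u-u'\|,\end{aligned}$$
where the last step uses $\|Aw'-Aw\|\le\|d\|/2$. It remains to note that $\|z-Au\|\le\|Au-Au'\|\le\|u-u'\|$. □

We next define the mapping that collapses zigzags. Let $e,f$ be orthonormal and let $0<\tau\le10^{-2}$. Write
$$x=\xi e+v,\qquad v\perp e,\qquad\zeta=\langle v,f\rangle.$$
We use three auxiliary functions.

- Put $g(\zeta)=\sin^2\bigl(\pi\zeta/(2\tau)\bigr)$. Then $|g'|\le2/\tau$, and $g$ takes the values $0,1,0,1$ at $0,\tau,2\tau,3\tau$.
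- Take the continuous function equal to $i$ on $[i-\tau,i+\tau]$, $i\in\mathbb Z$, and affine in between. Let $p$ be its convolution with an even smooth probability density supported in $[-\tau/2,\tau/2]$. Then $p(t+1)=p(t)+1$, $0\le p'\le2$, $|p(t)-t|\le\tau$, and $p=0$ on $[-\tau/2,\tau/2]$.
- Put $q(v)=\beta(\|v\|/\tau)v$, where $\beta$ is smooth, $0\le\beta'\le2$, $\beta=0$ on $(-\infty,4]$, and $\beta=1$ on $[5,\infty)$. The derivative of $q$ is self-adjoint, with $0\le Dq\le11I$.

Define the smooth mappings
$$\Phi x=p(\xi-g(\zeta))e+q(v),\qquad\Psi=\Phi-I.\tag{2.3}$$

**Lemma 2.4** *The mappings (2.3) have the following properties.*

(i) *$\Psi(x+e)=\Psi x$, $\|\Psi x\|\le2$, and $\|D\Psi(x)\|\le5/\tau$ for all $x$.*

(ii) *$\Phi=0$ on the open set $O=\{x:|\xi-g(\zeta)|<\tau/2,\ \|v\|<4\tau\}$. The sets $O+ie$, $i\in\mathbb Z$, are pairwise disjoint.*

(iii) *If $\|\Phi x\|\le\tau$, then $|\xi-g(\zeta)|\le2\tau$ and $\|v\|\le5\tau$. In particular, $\|x\|<2$.*

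(iv) *For $t\in[0,1]$, the mapping $\tau^4(tI+(1-t)\Phi)$ is $t\tau^8$-factorable on $H$.*

*Proof* The definitions give $\|\Psi x\|\le1+6\tau$ and $\|D\Psi\|\le2(1+2/\tau)+12\le5/\tau$. The remaining assertions of (i)–(iii) are immediate.

For (iv), take
$$Yx=\tau^3(\xi-g(\zeta))e+v/2.$$
For two points, write $h=\alpha e+w$ with $w\perp e$. Let $\gamma$ be the increment of $g(\zeta)$, and put $\sigma=\alpha-\gamma$. We have $|\gamma|\le2\|w\|/\tau$ and $2\alpha\sigma=\alpha^2+\sigma^2-\gamma^2$. Hence
$$Q(h,[Y])=\tau^3\alpha\sigma-\tau^6\sigma^2+\tfrac14\|w\|^2\ge\tfrac{\tau^3}2\alpha^2+\bigl(\tfrac14-2\tau\bigr)\|w\|^2\ge\tfrac{\tau^3}2\|h\|^2.$$
This gives the first inequality in (2.1). It also gives
$$Q([Y],\tau^4h)\ge\tau^4\bigl(\tfrac{\tau^3}2-\tau^4\bigr)\|h\|^2\ge\tau^8\|h\|^2.$$

Next, averaging $p'$ and $Dq$ along segments shows that $[\Phi]=\mu\sigma e+Pw$, where $0\le\mu\le2$ and $P$ is self-adjoint on $e^\perp$ with $0\le P\le11I$. Thus
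$$Q([Y],\tau^4[\Phi])=\tau^4\mu(\tau^3-\tau^4\mu)\sigma^2+\tau^4\bigl(\tfrac12\langle w,Pw\rangle-\tau^4\|Pw\|^2\bigr)\ge0.$$
Concavity of $Q([Y],\cdot)$ now gives the second inequality in (2.1). □

The arc $\{g(\zeta)e+\zeta f:0\le\zeta\le3\tau\}$ lies in $O$ and has length at most $3+3\tau$. Inscribe in it a polygonal path $\Gamma$, fine enough to lie in $O$. Then $\Gamma$ is a simple path from $0$ to $e+3\tau f$ of length at most $4$. By shortening its edges slightly, we obtain a finite family $\mathcal Z$ of pairwise disjoint nondegenerate closed segments that cover $\Gamma$ except for a part of length at most $\tau^{12}$.

## 3 Main results

The following assumptions and notation are in force in this section:

- $\dim H\ge2$, and the integer $k\ge2$ is fixed;
- $\mathbb B$ is the open unit ball, and $E^\rho$ is the open $\rho$-neighbourhood of a set $E$;
- $0<\tau_1\le10^{-2}$, $\tau_{n+1}=\tau_n^{13}$, and $\delta_n=\tau_n^4$;
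- for integers $m,L\ge1$, $\mathcal P(m,L)$ is the set of mappings $L\,A_m\cdots A_1$, where each $A_j:H\to H$ is monotone and nonexpansive.

Every finite composition of Lipschitzian monotone mappings $H\to H$ lies in some $\mathcal P(m,L)$. Indeed, if an integer $\Lambda\ge1$ bounds the Lipschitz constants of the factors $\tilde A_j$, take $A_jy=\Lambda^{-j}\tilde A_j(\Lambda^{j-1}y)$ and $L=\Lambda^m$.

A pair $(W_n,\mathcal E_n)$ is *admissible at level $n$* if:

- $W_n\in\mathcal F_k^\circ$, with some constant $\theta_n\in(0,1]$;
- $\mathcal E_n$ is a nonempty finite family of pairwise disjoint nondegenerate closed segments in $\mathbb B$;
- $W_n-\delta_nI$ is constant on a neighbourhood of each $E\in\mathcal E_n$.

For example, $W_1=\delta_1I$ together with any one segment in $\mathbb B$ is admissible at level $1$, as $Y=I/2$ shows.

We now describe the passage from level $n$ to level $n+1$. Choose $\rho>0$ so that the sets $E^{4\rho}$, $E\in\mathcal E_n$, are pairwise disjoint subsets of $\mathbb B$ on each of which $W_n-\delta_nI$ is constant.

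For each $E$, write $E=\{a+\xi e:0\le\xi\le\ell\}$ with $\|e\|=1$, and choose a unit vector $f\perp e$. Let $\Phi_E,\Psi_E,O_E,\Gamma_E,\mathcal Z_E$ be the objects of Section 2 for $e,f,\tau_n$. Choose a smooth Lipschitzian function $\chi_E:H\to[0,1]$ equal to $1$ on $E^\rho$ and to $0$ outside $E^{3\rho}$. A product of cutoffs in the axial coordinate and in the squared distance to the axis will do.

Only after these choices, take a large integer $M_n$ and put $r_E=\ell/M_n$. Define
$$W_{n+1}x=W_nx+(\delta_n-\delta_{n+1})\sum_{E\in\mathcal E_n}\chi_E(x)\,r_E\,\Psi_E\Bigl(\frac{x-a}{r_E}\Bigr).\tag{3.1}$$
Put $a_i=a+ir_Ee$. Let $\mathcal E_{n+1}$ consist of the segments $a_i+r_EZ$, where $E\in\mathcal E_n$, $0\le i<M_n$, and $Z\in\mathcal Z_E$. The dependence of $a,e,f,\ell,a_i$ on $E$ is suppressed. Finally, put
$$\eta_n=\tfrac14\tau_n^5\min_{E\in\mathcal E_n}r_E.$$

The first theorem collects the properties of this construction.

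**Theorem 3.1** *Let $(W_1,\mathcal E_1)$ be admissible at level $1$. The integers $M_n$ can be chosen so that:*

(i) *$(W_n,\mathcal E_n)$ is admissible at level $n$ for every $n$;*

(ii) *$W_n$ converges uniformly on $H$ to a mapping $W\in\mathcal F_k$, which equals $W_1$ outside $\mathbb B$ and satisfies $\|W-W_1\|_\infty\le\delta_1$;*

(iii) *$\|W-W_{n+1}\|_\infty\le\eta_n/2$, and $\|W_l-W_{n+1}\|_\infty\le\eta_n/2$ for all $l>n$;*

(iv) *each $W_n$ is a bi-Lipschitz homeomorphism of $H$, and $W$ is a homeomorphism of $H$;*

(v) *if $W_1$ is of class $C^\infty$, then so is each $W_n$, and $W$ is of class $C^1$.*

*Proof* Given an admissible pair at level $n$, put $\theta=\min\{\theta_n,\delta_n\delta_{n+1}\}$ and $\varepsilon=\varepsilon(\theta)<1$. Take $M_n$ so large that, for every $E\in\mathcal E_n$,
$$2r_E\le\varepsilon\rho,\qquad2r_E\operatorname{Lip}\chi_E\le\varepsilon,\qquad2r_E\le2^{-n}\min\{\delta_1,\theta_1,\dots,\theta_n,\eta_1,\dots,\eta_{n-1}\}.\tag{3.2}$$
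By Lemma 2.4(i),
$$\|W_{n+1}-W_n\|_\infty\le2\max_Er_E.\tag{3.3}$$
Write $s=\delta_{n+1}/\delta_n=\tau_n^{48}$.

(i) We check the hypothesis of Lemma 2.2 for $G=W_{n+1}$. Let $2\le|S|\le k$. If $\operatorname{diam}S\ge\rho$, or if all the $\chi_E$ vanish on $S$, we may take $G_S=W_n$, by (3.2) and (3.3).

Otherwise $S\subset E^{4\rho}$ for one $E$. Fix $x_0\in S$, and obtain $G_S$ from (3.1) by replacing $\chi_E(x)$ with $\chi_E(x_0)$. On $S$, the resulting error is at most $2r_E\operatorname{Lip}\chi_E\cdot\operatorname{diam}S\le\varepsilon\operatorname{diam}S$. Moreover,
$$G_Sx=\text{const}+r_E\delta_n\bigl(tI+(1-t)\Phi_E\bigr)\Bigl(\frac{x-a}{r_E}\Bigr),\qquad t=1-(1-s)\chi_E(x_0)\in[s,1].$$
Since $s\tau_n^8=\delta_n\delta_{n+1}$, Lemma 2.4(iv) shows that $G_S$ is $\theta$-factorable. Hence $W_{n+1}\in\mathcal F_k^\circ$.

If $\|x\|\le2$, then $a_i+r_Ex\in E^\rho$. The periodicity of $\Psi_E$ therefore gives
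$$W_{n+1}(a_i+r_Ex)=\text{const}+\delta_nr_E\bigl(\Phi_Ex-s\Psi_Ex\bigr),\qquad\|x\|\le2.\tag{3.4}$$
On $O_E$ we have $\Phi_Ex=0$ and $\Psi_Ex=-x$. Thus $W_{n+1}-\delta_{n+1}I$ is constant on each set $a_i+r_EO_E$. These open sets are pairwise disjoint, lie in $\mathbb B$, and contain the new segments. This proves (i).

(ii), (iii) The estimates follow by summing (3.3) and using (3.2). The limit lies in $\mathcal F_k$ because $\mathcal F_k$ is closed. All the $\chi_E$ vanish outside $\mathbb B$.

(iv) The assertion about $W_n$ follows from (2.2) and Proposition 2.2. Since $\|W-W_n\|_\infty\le2^{1-n}\theta_n$, we have
$$\|Wx-Wx'\|\ge\theta_n\bigl(\|x-x'\|-2^{2-n}\bigr)\qquad\text{for all }n.$$
Hence $W$ is injective, its inverse is uniformly continuous, and its range is closed. The range is also dense, because $W$ is a uniform limit of surjections.

(v) Smoothness of $W_n$ is clear from (3.1). By Lemma 2.4(i) and (3.2),
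$$\|D(W_{n+1}-W_n)\|_\infty\le\tau_n^4(5/\tau_n+1)\le6\tau_n^3,$$
and these bounds are summable. □

We next show that each level of the construction uses up one factor.

**Theorem 3.2** *Let $\{W_n\}$ be constructed as in Theorem 3.1. Let $m,L\ge1$, and choose $n_0$ with $\tau_{n_0}\le1/(28L)$. Then no $G\in\mathcal P(m,L)$ satisfies*
$$\sup_{x\in\mathbb B}\|Gx-W_{n+1}x\|<\eta_n\qquad\text{for all }n=n_0,\dots,n_0+m.\tag{3.5}$$

*Proof* Suppose that $G=L\,A_m\cdots A_1$ satisfies (3.5). If each $A_j$ is replaced by $(1-\sigma)A_j+\sigma I$, the new composition tends to $G$ uniformly on $\mathbb B$ as $\sigma\downarrow0$. So (3.5) persists for small $\sigma>0$. By Lemma 2.1(ii), we may therefore assume that each $A_j$ is a homeomorphism of $H$.

Put $Y_0=I$ and $Y_j=A_j\cdots A_1$. These are nonexpansive homeomorphisms. Define
$$d(j,n)=\max\Bigl\{\frac{\|Y_ja-Y_jb\|}{\|a-b\|}:a,b\text{ are the two endpoints of some }E\in\mathcal E_n\Bigr\}.$$
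We prove by downward induction on $j$ that
$$d(j,n_0+j)\le20\tau_{n_0+j},\qquad j=m,m-1,\dots,0.\tag{3.6}$$
Since $d(0,n_0)=1>20\tau_{n_0}$, this gives a contradiction. The argument has four steps.

*Step 1.* We show that (3.6) holds for $j=m$. Let $n=n_0+m$, and let $E\in\mathcal E_n$ have length $\ell$. The images of its endpoints under $W_n$ are $\delta_n\ell$ apart. At each endpoint, (3.1) and (3.5) give
$$\|G-W_n\|\le2\delta_nr_E+\eta_n\le3\delta_n\ell.$$
As $Y_m=G/L$, we obtain $d(m,n)\le7\delta_n\le20\tau_n$.

Now let $j<m$, and assume (3.6) for $j+1$. Put $n=n_0+j$ and $\tau=\tau_n$, so that
$$d(j+1,n+1)\le20\tau^{13}\le\tau^{12}.$$
Fix $E\in\mathcal E_n$ and $0\le i<M_n$. Write $r=r_E$ and
$$b_i=a_i+r(e+3\tau f),\qquad u=Y_ja_i,\qquad u'=Y_jb_i.$$
Define a continuous path $x(t)$, $0\le t\le1$, from $0$ to $e+3\tau f$ by
$$Y_j\bigl(a_i+rx(t)\bigr)=(1-t)u+tu'.\tag{3.7}$$

*Step 2.* We show that $G$ is almost constant along $a_i+rx(t)$. The polygonal path $a_i+r\Gamma_E$ joins $a_i$ to $b_i$ and has length at most $4r$. Segments of $\mathcal E_{n+1}$ cover it except for a part of length at most $\tau^{12}r$. Therefore
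$$\|A_{j+1}u-A_{j+1}u'\|=\|Y_{j+1}a_i-Y_{j+1}b_i\|\le5\tau^{12}r.$$
Also, $\|u-u'\|\le\|a_i-b_i\|\le2r$. Apply Lemma 2.3 to $A_{j+1}$, and use that the later factors are nonexpansive. This gives
$$\|G(a_i+rx(t))-Ga_i\|\le2\sqrt{10}\,L\tau^6r\le\tfrac14\tau^5r.\tag{3.8}$$

*Step 3.* We show that $\|\Phi_Ex(t)\|\le\tau$ for all $t$. Suppose that $\|x(t)\|\le2$. Subtract (3.4) at $0$ from (3.4) at $x(t)$. Using $\Phi_E0=0$, $\|\Psi_E\|_\infty\le2$, (3.5), and (3.8), we get
$$\|\Phi_Ex(t)\|\le\frac{\tau^5r/4+2\eta_n}{\tau^4r}+4\tau^{48}\le\frac{3\tau}4+4\tau^{48}\le\tau.$$
By Lemma 2.4(iii), this forces $\|x(t)\|<2$. So the path, which starts at $0$, never meets the sphere of radius $2$. The estimate therefore holds for every $t$.

*Step 4.* We show that the path must double back, which forces $u$ and $u'$ to be close. Its $\zeta$-coordinate runs from $0$ to $3\tau$. Hence there are $t_1<t_2$ at which this coordinate equals $\tau$ and $2\tau$, respectively. Since $g(\tau)=1$ and $g(2\tau)=0$, Step 3 and Lemma 2.4(iii) yield
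$$\|x(t_1)-x(1)\|\le10\tau,\qquad\|x(t_2)-x(0)\|\le7\tau.$$
By (3.7) and the nonexpansivity of $Y_j$,
$$(1-t_1)\|u-u'\|\le10\tau r,\qquad t_2\|u-u'\|\le7\tau r.$$
Adding these inequalities and using $t_2>t_1$, we find that $\|u-u'\|\le17\tau r$. Since $\|b_i-a_{i+1}\|=3\tau r$, it follows that
$$\|Y_ja_i-Y_ja_{i+1}\|\le20\tau r.$$
Summing over $i$ gives $d(j,n)\le20\tau$. This proves (3.6) and the theorem. □

We can now answer the question of Section 1.

**Theorem 3.3** *Let $\dim H\ge2$ and $k\ge2$. There is a homeomorphism $V$ of $H$, of class $C^1$ and equal to a positive multiple of $I$ outside $\mathbb B$, with the following properties.*

(i) *For every set $S$ of at most $k$ points and all $\lambda,\nu>0$, there are inverse-strongly monotone mappings $F_1,F_2:H\to H$ such that $V=F_{1,\lambda}F_{2,\nu}$ on $S$, with $C=H$.*

(ii) *No composition of finitely many Lipschitzian monotone mappings $H\to H$ coincides with $V$ on $\mathbb B$. In particular, no positive multiple of $V$ is a finite product of resolvents.*

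*Proof* Apply Theorem 3.1 with $W_1=\delta_1I$, and put $V=W/4$. The stated regularity follows from that theorem.

Let $Y$ be an intermediate mapping for $W$ on $S$. Since $W$ is injective, (2.1) and (2.2) give, for distinct points of $S$,
$$Q(h,[Y]/2)\ge\tfrac14\|[Y]\|^2>0,\qquad Q([Y]/2,[V])\ge\tfrac1{16}\|[W]\|^2>0.$$
So (i) follows from Proposition 2.1(iv).

If (ii) failed, some $G\in\mathcal P(m,L)$ would equal $W$ on $\mathbb B$. By Theorem 3.1(iii), $G$ would satisfy (3.5), contrary to Theorem 3.2. □

Stopping the construction after finitely many steps gives a more regular example for each fixed number of resolvents.

**Corollary 3.1** *Let $\dim H\ge2$ and $k,m\ge2$. There is a bi-Lipschitz homeomorphism of $H$, of class $C^\infty$, that has property* (i) *of Theorem 3.3 and is not a product of $m$ resolvents.*

*Proof* Start from $W_1=\delta_1I$ and take $W_{m+2}$. It lies in $\mathcal F_k^\circ$, so Proposition 2.1(iv) applies. By Theorem 3.1(iii) it satisfies (3.5) with $n_0=1$, which is allowed for $L=1$. Hence $W_{m+2}\notin\mathcal P(m,1)$. □

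The freedom in the choice of $W_1$ shows that failure to factor is typical.

**Theorem 3.4** *Let $\dim H\ge2$ and $k\ge2$. The members of $\mathcal F_k$ that are finite compositions of Lipschitzian monotone mappings $H\to H$ form a meagre subset of the completely metrizable space $\mathcal F_k$.*

*Proof* Let $G\in\mathcal F_k$. Take any $\tau_1\le10^{-2}$, and put $\delta=\delta_1$ and $\varepsilon=\varepsilon(\delta^2)$.

*Step 1.* We show that, for $c\in[0,1]$, the mapping $(1-3\delta)cG+\delta I$ is $\delta^2$-factorable on every set $S$ of at most $k$ points. Let $Y$ be an intermediate mapping for $G$ on $S$, and use $(1-3\delta)Y+2\delta I$ as the new one. Put $y=(1-3\delta)[Y]$ and $z=(1-3\delta)c[G]$. Then $Q(y,z)\ge0$ and $\langle y,h\rangle\ge0$, so
$$Q(y+2\delta h,z+\delta h)=Q(y,z)+\delta\langle y,h\rangle+\delta^2\|h\|^2\ge\delta^2\|h\|^2.$$
By concavity,
$$Q(h,y+2\delta h)\ge3\delta\,Q\bigl(h,\tfrac23h\bigr)=\tfrac23\delta\|h\|^2\ge\delta^2\|h\|^2.$$

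*Step 2.* We construct an admissible starting mapping near $G$. Let $\omega(0)=0$ and
$$\omega(t)=\min\bigl\{1,\max\{0,1+\varepsilon\log(t/\delta)\}\bigr\},\qquad t>0.$$
Then $0\le t(\omega(t')-\omega(t))\le\varepsilon(t'-t)$ for $0\le t\le t'$. Define
$$W_1x=G0+(1-3\delta)\,\omega(\|x\|)(Gx-G0)+\delta x.$$
Given $S$, choose $x_0\in S$ of largest norm. Since $\|Gx-G0\|\le\|x\|$, replacing $\omega(\|x\|)$ by $\omega(\|x_0\|)$ changes $W_1$ on $S$ by at most $\varepsilon\operatorname{diam}S$. Step 1 and Lemma 2.2 give $W_1\in\mathcal F_k^\circ$.

Moreover, $W_1-\delta I$ is constant near $0$. So $W_1$, together with a short segment near $0$, is admissible at level $1$.

*Step 3.* We conclude. Since $\omega(t)=1$ for $t\ge\delta$, we have $\|W_1x-Gx\|\le\delta+4\delta\|x\|$. Theorem 3.1 provides $W\in\mathcal F_k$ with
$$\|Wx-Gx\|\le2\delta+4\delta\|x\|.$$
As $\delta$ can be arbitrarily small, such mappings $W$ are dense in $\mathcal F_k$. For any $m$ and $L$, condition (3.5) defines a neighbourhood of $W$ that misses $\mathcal P(m,L)$. Thus each of the countably many sets $\mathcal F_k\cap\mathcal P(m,L)$ is nowhere dense in $\mathcal F_k$. □

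**Remark 3.1** We compare these results with earlier work and note their limits.

(i) The results of [5–8] describe what a product does to two points. Theorem 3.3 shows that complete information about all $k$-point sets does not imply factorability. This remains so with arbitrarily many factors and arbitrary Lipschitz constants.

(ii) In contrast with the selection problem in [11], there is no finiteness principle even up to a constant factor, already in the plane.

(iii) The mapping $V$ must depend on $k$. By Proposition 2.1, a mapping that passes the test for every $k$ is a product of two resolvents.

(iv) The assumption $\dim H\ge2$ is necessary. On $\mathbb R$, the two-point test says that all difference quotients lie in $[0,1]$, so the mapping is itself a resolvent.

(v) By Proposition 2.2, no mapping with the properties in Theorem 3.3 has a Lipschitzian inverse.

## 4 Numerical examples

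The first example shows the gap between two and three points by hand. The second records the sizes involved in the construction.

**Example 4.1** In $\mathbb R^2$, let $G(\pm1,0)=(\pm1,0)$ and $G(0,2)=(0,-\frac12)$. By (2.1) and (2.2), an intermediate mapping must be a translation on the first two points, so we may assume that it fixes them. Write $Y(0,2)=(s,t)$. For the pair $(0,2)$, $(\sigma,0)$, where $\sigma=\pm1$, we compute
$$Q(h,[Y])=\sigma s-s^2+2t-t^2,\qquad Q([Y],[G])=-\sigma s-\tfrac t2-\tfrac14.$$
Hence
$$Q(h,[Y])+2Q([Y],[G])=-\bigl(s+\tfrac\sigma2\bigr)^2-\bigl(t-\tfrac12\bigr)^2.$$
Both quantities are nonnegative exactly when $(s,t)=(-\sigma/2,1/2)$. The two values of $\sigma$ are incompatible. So $G$ is $0$-factorable on each pair but not on the triple.

**Example 4.2** Take $\tau_1=10^{-2}$ and $W_1=10^{-8}I$. Table 1 lists the first three levels, with the bounds that (3.6) would impose if $W_4$ were a product of two resolvents.

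**Table 1** Parameters for $m=2$

| $n$ | $\tau_n$ | $\delta_n$ | Bound from (3.6) |
|---|---|---|---|
| 3 | $10^{-338}$ | $10^{-1352}$ | $d(2,3)\le2\times10^{-337}$ |
| 2 | $10^{-26}$ | $10^{-104}$ | $d(1,2)\le2\times10^{-25}$ |
| 1 | $10^{-2}$ | $10^{-8}$ | $d(0,1)\le0.2$ |

The last row contradicts $d(0,1)=1$. None of these numbers depends on $k$, which enters only through the choice of the subdivisions in (3.2).

## 5 Application

Computer-assisted analyses of splitting methods rely on interpolation conditions, which say when finitely many input–output pairs come from a mapping of a given class [17]. For monotone, nonexpansive, or inverse-strongly monotone mappings, these conditions involve two points at a time.

Call a class $\mathcal C$ of mappings $H\to H$ *$k$-determined* if it contains every mapping that agrees, on each set of at most $k$ points, with some member of $\mathcal C$. A class defined by requiring any family of inequalities in $x_1,\dots,x_k,Gx_1,\dots,Gx_k$ for all $x_1,\dots,x_k$ is $k$-determined.

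**Theorem 5.1** *Let $\dim H\ge2$. None of the following classes is $k$-determined for any $k\ge2$:*

(i) *the GSVI mappings* (1.2), *either with $C=H$ or with $C$ allowed to vary;*

(ii) *the products of $m$ resolvents, for a fixed $m\ge2$, or the finite products of resolvents;*

(iii) *the mappings* (1.3), *for a fixed $N$ and all choices of $C$ and of the data with $0<r_i\le\mu_i$.*

*Moreover, for every $k\ge2$ there is a mapping on a finite set of more than $k$ points that is not interpolated by a product of two resolvents, although its restriction to each proper subset is.*

*Proof* Each class contains the GSVI mappings with $C=H$. For (iii), take the pseudocontraction to be $I$, and take $\Theta_i$, $\varphi_i$, and $B_i$ to be zero.

Each class also consists of finite products of resolvents. For (iii), note that $I-r_iB_i$ is firmly nonexpansive on $C$ when $r_i\le\mu_i$, and apply Lemma 2.1(i).

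Thus the mapping $V$ of Theorem 3.3 agrees with a member of each class on every $k$ points, but belongs to none of them.

Finally, by Proposition 2.1(i) and (ii), $V$ fails to be $0$-factorable on some finite set. A minimal such set has more than $k$ points. □

In particular, membership in these classes cannot be decided from the scaled relative graph of a mapping. Exact interpolation conditions for a product of two resolvents must either keep auxiliary unknowns, such as the intermediate points, or couple arbitrarily many data points.

## 6 Conclusions

In every real Hilbert space of dimension at least two, no bound on the number of inspected points suffices to recognize GSVI mappings. A mapping can agree with one on every $k$ points and still have no factorization into finitely many Lipschitzian monotone mappings. In the sense of Baire category, most mappings that pass the $k$-point test have no such factorization. Our proof uses the Lipschitz continuity of the factors at every scale, and it does not decide whether factorizations into merely continuous monotone mappings can also be excluded.
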